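\documentclass[a4paper,12pt,reqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[margin=1truein]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\Li}{\operatorname{Li}}
\newcommand{\bl}{\boldsymbol{\lambda}}

\title{Complete Asymptotic Expansion and Error Bounds for Trace Approximation of Products of Multilevel Toeplitz Matrices}
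\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the integral approximation to the trace of a product of $d$-level Toeplitz matrices. The generating functions have finitely many power singularities, with exponents that make them and their product integrable. For functions that are smooth in polar coordinates apart from these powers, and for dilates of a rational polytope, we expand the error to all orders. Under only a weighted H\"older condition of order greater than $1/2$, we bound the error for all index sets with regular boundary, in every dimension. On cubes this bound is optimal, logarithm included, if the number of factors is even and the singular points lie on a line parallel to a coordinate axis. For $d=1$ we deduce exactly when the bound stated by Takabatake \cite{Tak} holds; it fails for some unequal exponents.
\end{abstract}

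\section{Introduction}
Fix integers $d\geq1$ and $m\geq2$, and let $\mu$ be the Haar probability measure on $\T^d:=(\R/2\pi\Z)^d$. A function $f\in L^1(\T^d)$ and a finite set $\Lambda\subset\Z^d$ generate the $d$-level Toeplitz matrix
\[
T_\Lambda(f):=\bigl(\widehat f(u-v)\bigr)_{u,v\in\Lambda},\qquad
\widehat f(u):=\int e^{\ii u\cdot x}f(x)\dd\mu(x).
\]
Let $Z\subset\T^d$ be finite and nonempty, let $|x-y|$ be the distance on $\T^d$, and put $\delta(x):=\min_{\omega\in Z}|x-\omega|$. Fix $\gamma\in(1/2,1]$. For $a:Z\to(-\infty,d)$, set $\rho_a(x):=\prod_{\omega\in Z}|x-\omega|^{-a(\omega)}$. We use three spaces $\mathcal H_a\supset\mathcal C^1_a\supset\mathcal C^{\mathrm{cl}}_a$ of functions on $\T^d\setminus Z$.
\begin{itemize}
\item $\mathcal H_a$ consists of the functions with
\[
\|f\|_a:=\sup_x\frac{|f(x)|}{\rho_a(x)}
+\sup_{0<|x-y|\leq\delta(x)/2}\frac{|f(x)-f(y)|}{\rho_a(x)}\Bigl(\frac{\delta(x)}{|x-y|}\Bigr)^{\gamma}<\infty.
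\]
\item $\mathcal C^1_a$ is the Banach space of $C^1$ functions with $\sup(|f|+\delta|\nabla f|)/\rho_a<\infty$.
\item $\mathcal C^{\mathrm{cl}}_a$ consists of the $C^\infty$ functions such that, for each $\omega\in Z$, the function $(r,y)\mapsto r^{a(\omega)}f(\omega+ry)$, $y\in S^{d-1}$, is $C^\infty$ up to $r=0$.
\end{itemize}
The last class covers ARFIMA and Gegenbauer spectral densities, and the density $(\sum_i\sin^2(x_i/2))^{-a/2}$ of a long-memory random field.

Our subject is the unnormalized error
\[
E_\Lambda(\mathbf f):=\Tr\Bigl[\prod_{j=1}^mT_\Lambda(f_j)\Bigr]-|\Lambda|\int\prod_{j=1}^mf_j\dd\mu,
\qquad f_j\in\mathcal H_{a_j}.
\]
To make the integral converge for all such functions we assume
\begin{equation}\label{rest}
a_1(\omega)+\dots+a_m(\omega)<d\quad\text{for all }\omega\in Z.
\end{equation}
When $\Lambda=\{1,\dots,n\}^d$ we write $T_n$ and $E_n$.

Most earlier work concerns $d=1$, $Z=\{0\}$, $m=2p$ and exponents $(\alpha_1,\beta_1,\dots,\alpha_p,\beta_p)$. For powers $(T_n(g)T_n(h))^p$, Fox and Taqqu \cite{FT} obtained $E_n=o(n)$. Lieberman and Phillips \cite{LP} stated the rate $o(n^{p(\alpha+\beta)_++\epsilon})$, where $x_+:=\max\{x,0\}$, and Ginovyan and Sahakyan \cite{GS} found a gap in their argument. Takabatake \cite[Theorem~3.1]{Tak} returned to the problem. For periodic functions that obey the bounds defining $\mathcal C^1_a$ on $[-\pi,\pi]\setminus\{0\}$, that theorem asserts
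\begin{equation}\label{tak}
E_n=o(n^{\overline\psi+\epsilon})\ \text{ for every }\epsilon>0,\qquad\text{provided }\ 
\overline\psi:=\sum_{j=1}^p(\alpha_j+\beta_j)_+<1.
\end{equation}
More is known for two factors. The $\epsilon$ can be removed for positive exponents (see the survey \cite{GST}), and \cite{LP} gives a second-order term for ARFIMA densities. Products involving inverses are studied in \cite{RS,CM}. In several dimensions, Szeg\H o-type formulas with many terms are known under smoothness or kernel decay assumptions \cite{Wid85,Die}, and bounded non-smooth symbols are treated in \cite{LSS,Sob}.

We go beyond \eqref{tak} in two directions. First, for $f_j\in\mathcal C^{\mathrm{cl}}_{a_j}$ and dilates of a rational polytope, we replace the error bound by an expansion with remainder $O(n^{-N})$ for every $N$. The dimension, the number of factors and the finite set $Z$ are arbitrary. We know of no earlier expansion of this kind for three or more unbounded factors, even when $d=1$. Second, for $f_j\in\mathcal H_{a_j}$ we bound the error on all index sets with regular boundary in $\Z^d$. We show that this bound is optimal when $m$ is even and $Z$ lies on a line parallel to a coordinate axis. One finite list of exponents governs both results. It also shows that \eqref{tak} needs a correction: it is true in the case considered in \cite{LP}, but false for some unequal exponents.

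Section~\ref{s:not} defines these exponents and Section~\ref{s:main} states the results. Section~\ref{s:lem} collects four lemmas, two of which are proved in the appendix. Sections~\ref{s:bound} and~\ref{s:exp} prove the two theorems.

\section{Notation}\label{s:not}
Let $\N:=\{1,2,\dots\}$. The index $j$ is read modulo $m$. Let $\Theta_1$ be the set of all $\theta=(a_1,\dots,a_m)$, $a_j:Z\to(-\infty,d)$, that satisfy \eqref{rest}.

A \emph{pattern} is an element $\sigma$ of $(Z\cup\{*\})^m$. Put
\[
S(\sigma):=\{j:\sigma_j\neq *\},\qquad
c(\sigma):=\#\{j\in S(\sigma):\sigma_{j+1}\neq\sigma_j\}.
\]
Thus $c(\sigma)=0$ for a constant pattern, and otherwise $c(\sigma)$ counts the maximal cyclic runs of equal points of $Z$. With $\varnothing:=(*,\dots,*)$, define
\[
e(\varnothing):=d-1,\qquad
e(\sigma):=\sum_{j\in S(\sigma)}a_j(\sigma_j)-c(\sigma)\quad(\sigma\neq\varnothing),\qquad
\kappa=\kappa(\theta):=\max_\sigma e(\sigma).
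\]
Write $\sigma\preceq\sigma'$ if $\sigma$ arises from $\sigma'$ by changing some entries to $*$. Let $\nu=\nu(\theta)$ be the largest integer for which there is a strict chain $\sigma^0\prec\dots\prec\sigma^\nu$ with $e(\sigma^i)=\kappa$ for all $i$.

For $K\geq2$, let $\mathcal W(n,K)$ be the class of sets $\Lambda\subset\Z^d$ that lie in a cube of side $Kn$ and satisfy
\begin{equation}\label{window}
\sum_{v\in B}|1_\Lambda(v+\mathbf e_i)-1_\Lambda(v)|\leq K\ell^{d-1}
\end{equation}
for every $\ell\in\N$, every translate $B\subset\Z^d$ of $\{1,\dots,\ell\}^d$ and every coordinate vector $\mathbf e_i$. This is what we mean by a regular boundary. The lattice points of any convex set satisfy \eqref{window} with $K=2$. A \emph{rational polytope} is a bounded set $\Omega\subset\R^d$ with nonempty interior, defined by finitely many strict or non-strict affine inequalities with rational coefficients. For $\Omega=(0,1]^d$ we have $n\Omega\cap\Z^d=\{1,\dots,n\}^d$.

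The constants in $\lesssim$ and $\asymp$ may depend on the fixed data $d,m,Z,\gamma,K,\theta$, but not on $n$, $\Lambda$ or the dyadic scales below. Operator and Hilbert--Schmidt norms are $\|\cdot\|$ and $\|\cdot\|_2$. On $\ell^2(\Z^d)$, let $P$ be multiplication by $1_\Lambda$ and, for bounded $f$, let $M(f)$ be convolution with $\widehat f$. Then $M(fg)=M(f)M(g)$ and $T_\Lambda(f)=PM(f)P$.

Choose $r_0\in(0,1/2]$ such that distinct points of $Z$ are at least $6r_0$ apart. Take a smooth nonnegative partition of unity $(\eta_\omega)_{\omega\in Z}$ with $\eta_\omega=1$ on $\{|x-\omega|\leq2r_0\}$. Take a smooth radially nonincreasing $\chi$ with $\chi=1$ on $\{|x|\leq r_0\}$ and $\chi=0$ on $\{|x|\geq2r_0\}$. Given $L\in\N$, put
\[
\chi_{\omega,0}:=\eta_\omega,\qquad
\chi_{\omega,t}(x):=\chi(2^t(x-\omega))\quad(1\leq t\leq L),\qquad
\chi_{\omega,L+1}:=0.
\]
The functions $\varphi_\lambda:=\chi_{\omega,t}-\chi_{\omega,t+1}$, indexed by the \emph{labels} $\lambda=(\omega,t)\in Z\times\{0,\dots,L\}$, sum to one. On labels we use the pseudometric
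\[
\Delta\bigl((\omega,t),(\omega',t')\bigr):=
\begin{cases}|t-t'|,&\omega=\omega',\\ t+t',&\omega\neq\omega'.\end{cases}
\]

\section{Main Results}\label{s:main}
The first theorem bounds the error under the weakest of our three regularity conditions.

\begin{theorem}\label{t:bound}
Let $\theta\in\Theta_1$ and $K\geq2$.
\begin{enumerate}[$(1)$]
\item For all $n\geq2$, $\Lambda\in\mathcal W(n,K)$ and $f_j\in\mathcal H_{a_j}$,
\[
|E_\Lambda(\mathbf f)|\lesssim n^{\kappa}(\log n)^{\nu}\prod_{j=1}^m\|f_j\|_{a_j}.
\]
With $m$ in place of $\nu$, the constant is uniform on compact subsets of $\Theta_1$.
\item Suppose that $m$ is even and that $Z$ lies on a line parallel to a coordinate axis, which is automatic if $d=1$ or $|Z|=1$. Then, as $n\to\infty$,
\[
\sup\bigl\{|E_n(\mathbf f)|:\|f_j\|_{a_j}\leq1\text{ for all }j\bigr\}\asymp n^\kappa(\log n)^\nu.
\]
Moreover, for every positive sequence $\epsilon_n\to0$ there are real $f_j\in\mathcal C^1_{a_j}$, independent of $n$, such that $E_n(\mathbf f)$ is not $O(\epsilon_nn^\kappa(\log n)^\nu)$.
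\end{enumerate}
\end{theorem}

The second theorem describes the error to all orders, with one series for each pattern.

\begin{theorem}\label{t:exp}
Let $\theta\in\Theta_1$ and $f_j\in\mathcal C^{\mathrm{cl}}_{a_j}$. Let $\Omega$ be a rational polytope and $\Lambda_n:=n\Omega\cap\Z^d$. There are a finite subset $\Xi$ of the unit circle, depending only on $\Omega$, $Z$ and $m$, and polynomials $R_{\sigma,k,\xi}$ of degree at most $md2^m$, such that for every $N\in\N$
\begin{align*}
\Tr\Bigl[\prod_{j=1}^mT_{\Lambda_n}(f_j)\Bigr]
={}&\vol(\Omega)\,n^d\int\prod_{j=1}^mf_j\dd\mu\\
&+\sum_{\sigma}\ \sum_{0\leq k\leq e(\sigma)+N}\ \sum_{\xi\in\Xi}
\xi^n\,n^{e(\sigma)-k}R_{\sigma,k,\xi}(\log n)+O(n^{-N}).
\end{align*}
If no $e(\sigma)$ with $\sigma\neq\varnothing$ is an integer, the polynomials are constants. If $\Omega=(0,1]^d$ and $|Z|=1$, one can take $\Xi=\{1\}$.
\end{theorem}

\begin{corollary}\label{cor}
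Let $Z=\{0\}$, $m=2p$ and $\theta=(\alpha_1,\beta_1,\dots,\alpha_p,\beta_p)\in\Theta_1$.
\begin{enumerate}[$(1)$]
\item Let $d=1$ and $\overline\psi<1$. Then \eqref{tak} holds at $\theta$ for all functions admitted in \cite{Tak} if and only if $\kappa\leq\overline\psi$.
\item If $\alpha_j=\alpha$ and $\beta_j=\beta$ for all $j$, then
\[
\kappa=\max\{d-1,\ p(\alpha+\beta),\ p(\alpha-1),\ p(\beta-1)\}.
\]
For $d=1$ this equals $p(\alpha+\beta)_+$, with $\nu=1$ if $\alpha+\beta=0$ and $\nu=0$ otherwise.
\end{enumerate}
\end{corollary}

\begin{proof}
The class of \cite{Tak} lies in $\mathcal H_a$ and contains the real functions in $\mathcal C^1_a$, so (1) follows from Theorem~\ref{t:bound}. For (2), the four values are attained when $S(\sigma)$ is empty, full, the set of odd indices and the set of even indices. Let $\sigma$ be nonconstant, with $i$ odd and $i'$ even indices in $S(\sigma)$. Then $c(\sigma)\geq\max\{1,|i-i'|\}$. If, say, $i\geq i'$, we get
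\[
e(\sigma)\leq i'(\alpha+\beta)+(i-i')(\alpha-1)\leq p\max\{0,\alpha+\beta,\alpha-1\}.
\]
For $d=1$ the first inequality is strict if $i=i'$, and the second if $i>i'$. In that case only constant patterns attain $\kappa$.
\end{proof}

For $d\geq2$ the terms $p(\alpha-1)$ and $p(\beta-1)$ can exceed $d$ even though $p(\alpha+\beta)<d$. By Theorem~\ref{t:bound}~(2), $n^{-d}E_n$ can then be unbounded.

\begin{remark}
Both $\kappa<\overline\psi$ and $\kappa>\overline\psi$ occur when $d=1$. For $\theta=(0.4,0.4,-0.5,-0.5)$ we have $\overline\psi=0.8$, while $E_n=O(1)$. For $\theta=(-a,a,a,-a)$ with $1/2<a<1$ we have $\overline\psi=0$ and $\kappa=2a-1$.

In the second case the failure of \eqref{tak} can be seen directly. Let $g(x)=|1-e^{\ii x}|^{-a}$ and $h=1/g$. By the ARFIMA covariance formula \cite{Hos}, $\widehat g(u)\asymp(1+|u|)^{a-1}$, and $-\widehat h(u)\asymp|u|^{-a-1}$ for $u\neq0$. Since $gh=1$, we have $T_n(g)T_n(h)=I+B$ with
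\[
B_{st}=-\sum_{u\notin\{1,\dots,n\}}\widehat g(s-u)\widehat h(u-t)\geq0,\qquad
B_{s1}\geq\widehat g(s)|\widehat h(1)|.
\]
Hence $E_n(h,g,g,h)=\|I+B\|_2^2-n\geq\sum_sB_{s1}^2\gtrsim n^{2a-1}$.
\end{remark}

\begin{remark}
Let $d=1$, $Z=\{0\}$, $g\in\mathcal C^{\mathrm{cl}}_\alpha$, $h\in\mathcal C^{\mathrm{cl}}_\beta$ and $p(\alpha+\beta)<1$. Theorem~\ref{t:exp} expands the error for $(T_n(g)T_n(h))^p$ in the powers
\[
n^{-k},\qquad n^{p(\alpha+\beta)-k},\qquad n^{i\alpha+i'\beta-\max\{1,|i-i'|\}-k}
\qquad(k\geq0,\ 0\leq i,i'\leq p),
\]
possibly multiplied by logarithms. Such traces give the cumulants of Gaussian Toeplitz quadratic forms. Individual coefficients in Theorem~\ref{t:exp} may vanish, and we do not give closed formulas for them. We also make no optimality claim outside the hypotheses of Theorem~\ref{t:bound}~(2).
\end{remark}

\section{Preliminary Lemmas}\label{s:lem}
In the first two lemmas, $\Lambda\in\mathcal W(n,K)$ and $2^L\asymp n$. Splitting $u\in\Z^d$ into unit steps and using \eqref{window}, we obtain for every lattice cube $B$ of side $\ell$
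\begin{equation}\label{shift}
\sum_{v\in B}|1_\Lambda(v)-1_\Lambda(v-u)|\lesssim|u|\ell^{d-1},\qquad
\sum_{v\in\Z^d}|1_\Lambda(v)-1_\Lambda(v-u)|\lesssim|u|n^{d-1}.
\end{equation}
Call a bounded measurable function $q$ \emph{adapted} to $\lambda=(\omega,t)$ if it vanishes off $\supp\varphi_\lambda$ and satisfies $|q|\leq1$ when $t<L$, or $\int|q|^2\dd\mu\leq n^{-d}$ when $t=L$.

\begin{lemma}\label{l:edge}
Let $q,q'$ be adapted to $\lambda=(\omega,t)$ and $\lambda'=(\omega',t')$, and put $\Delta:=\Delta(\lambda,\lambda')$. Then $\|M(q)PM(q')\|\lesssim2^{-\Delta/2}$. If $\Delta\geq3$, then $\varphi_\lambda$ and $\varphi_{\lambda'}$ have disjoint supports and
\[
\|M(q)PM(q')\|_2\lesssim\bigl(n2^{-\max\{t,t'\}}\bigr)^{(d-1)/2}2^{-\Delta/2}.
\]
\end{lemma}

\begin{proof}
We have $\|PM(q)\|\lesssim1$. This is clear if $t<L$, and follows from $\|PM(q)\|_2^2=|\Lambda|\int|q|^2\dd\mu$ if $t=L$. The case $\Delta\leq2$ follows.

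Let $\Delta\geq3$. Put $\varepsilon:=2^{-\min\{t,t'\}}$ if $\omega=\omega'$ and $\varepsilon:=1$ otherwise, so that
\begin{equation}\label{eps}
\varepsilon^{-1}2^{-(t+t')/2}=2^{-\Delta/2}.
\end{equation}
The two supports are at distance at least $r_0\varepsilon/4$. Let $k$ be the sequence of Fourier coefficients of $\chi(16x/\varepsilon)$. Then $\sum_uk(u)=1$ and $\sum_u|u||k(u)|\lesssim\varepsilon^{-1}$. Multiplication by $k*1_\Lambda$ corresponds on $\T^d$ to convolution with a function supported in $\{|x|\leq r_0\varepsilon/8\}$. Therefore
\[
M(q)PM(q')=M(q)\,b\,M(q'),\qquad b:=1_\Lambda-k*1_\Lambda.
\]
By \eqref{shift}, $\sum_B|b|\lesssim\varepsilon^{-1}\ell^{d-1}$ for cubes $B$ of side $\ell$, and $\sum_{\Z^d}|b|\lesssim\varepsilon^{-1}n^{d-1}$. We claim that
\begin{equation}\label{half}
\bigl\||b|^{1/2}M(q)\bigr\|_2^2\lesssim\varepsilon^{-1}n^{d-1}2^{-dt},\qquad
\bigl\||b|^{1/2}M(q)\bigr\|^2\lesssim\varepsilon^{-1}2^{-t}.
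\end{equation}
The first quantity equals $\sum|b|\cdot\int|q|^2\dd\mu$. This proves the first bound, which implies the second if $t=L$.

If $t<L$, let $k'$ be the sequence of Fourier coefficients of $\chi(2^{t-1}(x-\omega))$ for $t\geq1$, and of the constant $1$ for $t=0$. Then $|k'(u)|\lesssim2^{-dt}(1+2^{-t}|u|)^{-d-2}$. Every $y$ in the range of $M(q)$ satisfies $y=k'*y$, so $|y|^2\lesssim|k'|*|y|^2$ by the Cauchy--Schwarz inequality. Tiling $\Z^d$ by cubes of side $2^t$ gives
\[
\sum_u|b(u)||y(u)|^2\lesssim\|y\|^2\sup_v\sum_u|b(u)||k'(u-v)|
\lesssim\|y\|^2\,2^{-dt}\varepsilon^{-1}2^{(d-1)t}.
\]
Since $\|M(q)\|\leq1$, this proves \eqref{half}. Finally, write $b=|b|^{1/2}\operatorname{sgn}(b)|b|^{1/2}$, apply \eqref{half} to $\overline q$ and $q'$, and use \eqref{eps}.
\end{proof}

The next lemma is the classical estimate based on Widom's product formula \cite{Wid76}, with the scale made explicit.

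\begin{lemma}\label{l:diag}
Let $t\geq0$. Suppose that for all $j$ we have $|g_j|\lesssim1$, $\mu(\supp g_j)\lesssim2^{-dt}$ and $|g_j(x)-g_j(y)|\lesssim(2^t|x-y|)^\gamma$. Then $|E_\Lambda(\mathbf g)|\lesssim(n2^{-t})^{d-1}$.
\end{lemma}

\begin{proof}
Any nonempty product $g$ of some of the $g_j$ satisfies the same hypotheses. By \eqref{shift}, Parseval's identity and $2\gamma>1$,
\begin{align*}
\|(1-P)M(g)P\|_2^2
&\lesssim n^{d-1}\sum_u|u||\widehat g(u)|^2
\asymp n^{d-1}\int_{\R^d}\frac{\|g(\cdot+h)-g\|_{L^2}^2}{|h|^{d+1}}\dd h\\
&\lesssim n^{d-1}2^{-dt}\int_{\R^d}\frac{\min\{1,2^t|h|\}^{2\gamma}}{|h|^{d+1}}\dd h
\lesssim(n2^{-t})^{d-1}.
\end{align*}
The same holds for $PM(g)(1-P)$. Now take the trace in
\[
T_\Lambda(g_1\cdots g_m)-\prod_{j=1}^mT_\Lambda(g_j)
=\sum_{j=1}^{m-1}PM(g_1\cdots g_j)(1-P)M(g_{j+1})P\prod_{i=j+2}^mT_\Lambda(g_i).\qedhere
\]
\end{proof}

The remaining two lemmas are standard in substance; see \cite{FGD} for the first. Appendix~\ref{app} proves them with the uniformity that we need. For $|\xi|=1$, let $\Li_s(\xi)$ be the analytic continuation in $s$ of $\sum_{r\geq1}\xi^rr^{-s}$. It is entire, except for a simple pole at $s=1$ when $\xi=1$. For $F\in C^\infty[0,\infty)$ with bounded support, the Mellin transform $\widetilde F(s):=\int_0^\infty F(y)y^{s-1}\dd y$ is continued by
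\begin{equation}\label{mellin}
\widetilde F(s)=\frac{(-1)^D}{s(s+1)\cdots(s+D-1)}\int_0^\infty F^{(D)}(y)y^{s+D-1}\dd y,
\qquad\re s>-D,\quad D\in\N.
\end{equation}

\begin{lemma}\label{l:sum}
Let $|\xi|=1$, $y_0>0$, and let $\Gamma\subset\mathbb C$ be bounded. For each sufficiently large $N$ there is $D$ such that
\[
\sum_{r\geq1}\xi^rr^\tau F(r/n)
=1_{\{\xi=1\}}\widetilde F(\tau+1)n^{\tau+1}
+\sum_{l=0}^N\frac{F^{(l)}(0)}{l!}\Li_{-\tau-l}(\xi)\,n^{-l}
+O\bigl(\|F\|_{C^D}n^{-N}\bigr),
\]
uniformly in $n\in\N$, $\tau\in\Gamma\setminus\{-1,-2,\dots\}$ and $F\in C^\infty[0,\infty)$ supported in $[0,y_0]$.
\end{lemma}

Call $g(u;z)$, where $u\in\Z^d$ and $\re z<d$, a \emph{classical family} if it has the following two properties.
\begin{itemize}
\item It is holomorphic in $z$, and bounded in $u$ locally uniformly in $z$.
\item There are holomorphic maps $z\mapsto h_l(\cdot\,;z)\in C^\infty(\R^d\setminus\{0\})$, $l\geq0$, with $h_l(\cdot\,;z)$ positively homogeneous of degree $z-d-l$, such that for each compact set of values of $z$, each $N$ and all large $D$,
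\begin{equation}\label{classical}
g(u;z)=\sum_{l<D}h_l(u;z)+O(|u|^{-N})\qquad(u\neq0)
\end{equation}
uniformly on that set.
\end{itemize}

\begin{lemma}\label{l:four}
For $H\in C^\infty([0,2r_0]\times S^{d-1})$, the Fourier coefficients of $\chi(x)|x|^{-z}H(|x|,x/|x|)$ form a classical family.
\end{lemma}

\section{Proof of Theorem~\ref{t:bound}}\label{s:bound}
\subsection{Outline of Proof of Theorem~\ref{t:bound}}
For a tuple $\bl=(\lambda_1,\dots,\lambda_m)$ of labels $\lambda_j=(\omega_j,t_j)$, put $t_*:=\max_jt_j$, $\Delta_j:=\Delta(\lambda_j,\lambda_{j+1})$ and
\[
\Phi(\bl):=(d-1)(L-t_*)+\sum_ja_j(\omega_j)t_j-\frac12\sum_j\Delta_j.
\]
For $1\leq l\leq L$, let $\sigma^{(l)}$ be the pattern whose $j$-th entry is $\omega_j$ if $t_j\geq l$ and $*$ otherwise. The index $j$ is counted by $c(\sigma^{(l)})$ for $(t_j-t_{j+1})_+$ values of $l$ if $\omega_j=\omega_{j+1}$, and for $t_j$ values otherwise. In both cases this number is $(\Delta_j+t_j-t_{j+1})/2$. Summing over $j$ gives
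\begin{equation}\label{layer}
\Phi(\bl)=\sum_{l=1}^Le(\sigma^{(l)}).
\end{equation}

\begin{proposition}\label{p:bound}
Let $\theta\in\Theta_1$. In $(1)$ and $(2)$, let $L:=\lceil\log_2n\rceil+2m+3$.
\begin{enumerate}[$(1)$]
\item If $\Lambda\in\mathcal W(n,K)$ and $\|f_j\|_{a_j}\leq1$, then $|E_\Lambda(\varphi_{\lambda_1}f_1,\dots,\varphi_{\lambda_m}f_m)|\lesssim2^{\Phi(\bl)}$, locally uniformly in $\theta$.
\item We have $\sum_{\bl}2^{\Phi(\bl)}\lesssim2^{\kappa L}L^\nu$.
\item Under the hypotheses of Theorem~$\ref{t:bound}~(2)$, for each large $n$ there are real $f_j$, bounded in $\mathcal C^1_{a_j}$ uniformly in $n$, with $|E_n(\mathbf f)|\gtrsim n^\kappa(\log n)^\nu$.
\end{enumerate}
\end{proposition}

Since $E_\Lambda$ is multilinear, (1) and (2) give the upper bound in Theorem~\ref{t:bound}. For its locally uniform version, note that there are $O(L^m)$ tuples and that $\Phi\leq\kappa L$ by \eqref{layer}. Part (3) gives the lower bound. It also shows that the multilinear forms $E_n/(\epsilon_nn^\kappa(\log n)^\nu)$ have unbounded norms on the product of the real Banach spaces $\mathcal C^1_{a_j}$. The uniform boundedness principle then gives the last assertion of the theorem.

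\begin{remark}
The arguments in \cite{FT,LP,Tak} bound Dirichlet kernels pointwise and use power counting. Lemma~\ref{l:edge} uses only \eqref{window}, which is why the dimension and the shape of $\Lambda$ are free. Schatten norms were used for the trace problem by Avram \cite{Avr}, and multiscale decompositions of Wiener--Hopf symbols appear in \cite{LSS,Sob}.
\end{remark}

\subsection{Proof of Proposition~\ref{p:bound} (1)}
Put $g_j:=2^{-a_j(\omega_j)t_j}\varphi_{\lambda_j}f_j$. We must show that
\begin{equation}\label{goal}
|E_\Lambda(\mathbf g)|\lesssim(n2^{-t_*})^{d-1}\prod_j2^{-\Delta_j/2}.
\end{equation}
We have $\mu(\supp g_j)\lesssim2^{-dt_j}$ and, since $a_j<d$,
\begin{equation}\label{size}
|g_j(x)|\lesssim(2^{t_j}|x-\omega_j|)^{-a_j(\omega_j)},\qquad
\int|g_j|\dd\mu\lesssim2^{-dt_j}.
\end{equation}
If $t_j<L$, then $\delta\geq r_02^{-t_j-1}$ on $\supp\varphi_{\lambda_j}$. In that case $|g_j|\lesssim1$ and $|g_j(x)-g_j(y)|\lesssim(2^{t_j}|x-y|)^\gamma$.

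Call $j$ a \emph{gap} if $\Delta_j\geq3$. If $j$ is not a gap, then $|t_j-t_{j+1}|\leq2$.

\emph{At least two gaps.} Here $\prod_jg_j=0$, so only the trace has to be bounded. By truncation and continuity of the trace in $L^1$, we may assume that the $g_j$ are bounded. The functions $q_j:=|g_j|^{1/2}$ are adapted to $\lambda_j$ up to a constant factor, and
\[
\Tr\prod_jT_\Lambda(g_j)=\Tr\prod_j\bigl[M(\operatorname{sgn}g_j)\,M(q_j)PM(q_{j+1})\bigr].
\]
Rotate the indices so that $t_1=t_*$, and let $j'<j''$ be the first and last gaps in $\{1,\dots,m\}$. Then $t_{j'}\geq t_*-2m$ and $t_{j''+1}\geq t_*-2m$. Apply the Hilbert--Schmidt bound of Lemma~\ref{l:edge} to the factors $j'$ and $j''$, and the operator bound to the others. This gives \eqref{goal}.

\emph{At most one gap.} Now $t_j\geq t_*-2m$ for all $j$, and $\Delta_j\leq2m$ by the triangle inequality. If $t_*<L$, Lemma~\ref{l:diag} with $t=t_*$ gives \eqref{goal}. If $t_*=L$, then every $t_j\geq3$, so the $\omega_j$ all coincide. By \eqref{size}, the entries of each $T_\Lambda(g_j)$ are $O(n^{-d})$, and hence the trace is $O(1)$. By \eqref{size} and \eqref{rest}, also $\int\prod_j|g_j|\dd\mu\lesssim n^{-d}$. So \eqref{goal} holds again.

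All constants above are locally bounded on $\Theta_1$.\qed

\subsection{Proof of Proposition~\ref{p:bound} (2)}
Fix $(\omega_j)$. The tuple $(t_j)$ is determined by the decreasing sequence $(\sigma^{(l)})$. That sequence is determined by the strict chain of its values and their multiplicities $L_\sigma$, which sum to $L$. The number of chains is bounded independently of $L$, and \eqref{layer} gives
\[
2^{\Phi(\bl)}=2^{\kappa L}\prod_\sigma2^{-(\kappa-e(\sigma))L_\sigma}.
\]
A chain contains at most $\nu+1$ patterns with $e(\sigma)=\kappa$. Once the other multiplicities are given, theirs can be chosen in at most $L^\nu$ ways. The sums over the other multiplicities are convergent geometric series.\qed

\subsection{Proof of Proposition~\ref{p:bound} (3)}
A common translation of the generating functions conjugates all the matrices by one diagonal unitary matrix. After also permuting coordinates, we may assume $Z\subset\T\times\{0\}^{d-1}$. We identify the points of $Z$ with numbers in $[0,2\pi)$. In this subsection $L:=\lfloor\log_2(n/C_0)\rfloor$, where $C_0\geq2$ is a large constant.

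Take a chain $\sigma^0\prec\dots\prec\sigma^\nu$ with $e(\sigma^i)=\kappa$. Put $\omega_j:=\sigma^\nu_j$ for $j\in S(\sigma^\nu)$, and choose the other $\omega_j\in Z$ arbitrarily. Let $\phi_0,\dots,\phi_m$ be nonzero nonnegative smooth functions on $\R$ as follows. The function $\phi_0$ is even, is supported in $(-r_0/d,r_0/d)$ and has nonnegative Fourier transform. The functions $\phi_1,\dots,\phi_m$ are supported in pairwise disjoint closed subintervals of $(r_0,3r_0/2)$. Set
\[
G_{j,t}(x):=\phi_j(2^t(x_1-\omega_j))\prod_{i=2}^d\phi_0(2^tx_i),\qquad0\leq t\leq L.
\]
These functions have pairwise disjoint supports, and $r_02^{-t}<|x-\omega_j|<2r_02^{-t}$ on the support of $G_{j,t}$.

\emph{Step 1: one scale for each factor.} We show that $E_n(G_{1,t_1},\dots,G_{m,t_m})$ is real, that its sign depends only on the signs of the differences $t_j-t_{j+1}$, and that
\begin{equation}\label{single}
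|E_n(G_{1,t_1},\dots,G_{m,t_m})|\gtrsim(n2^{-t_*})^{d-1}\prod_j2^{-\Delta_j/2}.
\end{equation}
The integral term vanishes. The trace factorizes over the coordinates as $AB^{d-1}$.

Here $B=\sum_{s_1,\dots,s_m=1}^n\prod_jk_j(s_j-s_{j+1})$, where $k_j\geq0$ and $k_j(u)\gtrsim2^{-t_j}$ for $|u|\leq2^{t_j}$. Rotate the indices in this sum so that $t_m=t_*$. Keep only the terms with $s_1\leq n/2$ and $0\leq s_{j+1}-s_j\leq2^{t_j}/m$ for $j<m$. They satisfy $|s_m-s_1|\leq2^{t_*}$, and we get $B\gtrsim n2^{-t_*}$.

Summing the geometric series in the first coordinate gives
\[
A=\frac1{(2\pi)^m}\int_{\R^m}\Psi(y)\prod_j\sin\frac{n(y_j-y_{j+1})}2\dd y,\qquad
\Psi(y):=\prod_j\frac{\phi_j(2^{t_j}(y_j-\omega_j))}{\sin((y_j-y_{j+1})/2)}.
\]
On $\supp\Psi$, the modulus of the $j$-th denominator is comparable to $2^{-\min\{t_j,t_{j+1}\}}$ if $\omega_j=\omega_{j+1}$, and to $1$ otherwise. Its sign is constant, and is determined by $j$ and the sign of $t_j-t_{j+1}$. By \eqref{eps},
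\[
\Bigl|\int\Psi\Bigr|\asymp\prod_j2^{-\Delta_j/2},\qquad
\int|\partial_i\Psi|\lesssim2^{t_i}\prod_j2^{-\Delta_j/2}.
\]
Expand the product of sines into $2^m$ exponentials. As $m$ is even, the two constant terms add up to $2(2\ii)^{-m}$. Every other term has frequency $\pm n$ in some variable, in which we integrate by parts. Hence
\[
A=2(4\pi\ii)^{-m}\bigl(1+O(C_0^{-1})\bigr)\int\Psi.
\]
This completes Step 1 if $C_0$ is large.

\emph{Step 2: many scales.} Let $B_0:=S(\sigma^0)$ and $B_i:=S(\sigma^i)\setminus S(\sigma^{i-1})$ for $1\leq i\leq\nu$. Let $B_{\nu+1}$ consist of the remaining indices. Choose integer intervals
\[
\{L\}=I_0>I_1>\dots>I_\nu>I_{\nu+1}=\{0\},\qquad|I_i|\gtrsim L\quad(1\leq i\leq\nu).
\]
Independently for each $i$ and $t\in I_i$, let $(\epsilon_{j,t})_{j\in B_i}$ be uniformly distributed on the sign vectors with product one. Put
\[
f_j:=\sum_{t\in I_i}\epsilon_{j,t}2^{a_j(\omega_j)t}G_{j,t},\qquad j\in B_i.
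\]
The supports are disjoint, so $f_j$ is bounded in $\mathcal C^1_{a_j}$ uniformly in $n$ and in the signs.

The expectation of $\prod_j\epsilon_{j,t_j}$ is one if $t_j$ is constant on each $B_i$, and zero otherwise. Thus the expectation of $E_n(\mathbf f)$ is a sum of $\prod_{i=1}^\nu|I_i|\gtrsim L^\nu$ terms. By Step 1 they have the same sign, and each has modulus $\gtrsim2^{\Phi(\bl)}$. For these tuples every $\sigma^{(l)}$ belongs to the chosen chain, so $\Phi(\bl)=\kappa L$ by \eqref{layer}. Some choice of signs therefore gives $|E_n(\mathbf f)|\gtrsim2^{\kappa L}L^\nu$.\qed

\section{Proof of Theorem~\ref{t:exp}}\label{s:exp}
\subsection{Outline of Proof of Theorem~\ref{t:exp}}
By multilinearity it suffices to treat $\eta_{\omega_1}f_1,\dots,\eta_{\omega_m}f_m$ for a fixed $(\omega_j)\in Z^m$. We let the exponents vary in $\mathbb C$. Let $\delta_j$ be smooth and positive off $\omega_j$, and equal to $|x-\omega_j|$ when $|x-\omega_j|\leq2r_0$. Put $z^0:=(a_j(\omega_j))_j$ and
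\begin{gather*}
F_j(x;z_j):=\delta_j(x)^{z^0_j-z_j}\eta_{\omega_j}(x)f_j(x),\\
Y(n,z):=\Tr\prod_jT_{\Lambda_n}(F_j(\cdot\,;z_j))-\vol(\Omega)n^d\int\prod_jF_j(\cdot\,;z_j)\dd\mu.
\end{gather*}
Let $U_0\subset\mathbb C^m$ be defined by $\re z_j<d$ for all $j$ and, if the $\omega_j$ all coincide, by $\re\sum_jz_j<d$ as well. The set $U_0$ is convex and contains $z^0$, and $Y(n,\cdot)$ is holomorphic on it. We must expand $Y(n,z^0)$.

For $S\subset\{1,\dots,m\}$, let $\sigma^S$ be the pattern equal to $\omega_j$ on $S$ and to $*$ elsewhere. Put
\[
z(S):=\sum_{j\in S}z_j,\qquad
Q(z):=\prod_{S\neq\emptyset}\sin\pi z(S),\qquad
i_S:=\begin{cases}d-1,&S=\emptyset,\\-c(\sigma^S),&S\neq\emptyset.\end{cases}
\]
Then $e(\sigma^S)=z^0(S)+i_S$. We also need a test point $z^S\in U_0$ for each $S$. If $\sigma^S=(\omega,\dots,\omega)$ for some $\omega\in Z$, let $z^S_j:=(d-\frac12)/m$ for all $j$. Otherwise let
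\[
z_j^S:=d-\frac1{2m}\quad(j\in S),\qquad z_j^S:=-md\quad(j\notin S).
\]
Fix a convex open set $U$, with compact closure in $U_0$, that contains $z^0$ and all the $z^S$.

Consider quantities depending on $n\in\N$, on $z\in U$ and on a function $\phi\in C_c^\infty(\R^k)$ supported in a given ball. Call such a quantity \emph{tame} if it is linear in $\phi$, holomorphic in $z$ and bounded by $C\|\phi\|_{C^D}$, with $C$ and $D$ independent of $n,z,\phi$. Call $X$ \emph{expandable} if, for every ball and every $N\in\N$, it is a finite sum
\begin{equation}\label{expandable}
X(n,z;\phi)=\sum_{\xi,S,i}\xi^nn^{z(S)+i}b_{\xi,S,i}(z;\phi)+n^{-N}b_*(n,z;\phi)
\end{equation}
with $|\xi|=1$, $S\subset\{1,\dots,m\}$, $i\in\Z$, and tame $b_{\xi,S,i}$ and $b_*$. The case $k=0$ covers quantities without a test function.

\begin{proposition}\label{p:exp}
Under the hypotheses of Theorem~$\ref{t:exp}$, the following hold.
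\begin{enumerate}[$(1)$]
\item $Q^{md}Y$ is expandable, with $\xi$ in a finite set $\Xi$ depending only on $\Omega$, $Z$ and $m$. If $\Omega=(0,1]^d$ and $|Z|=1$, one can take $\Xi=\{1\}$.
\item In this expansion $b_{\xi,S,i}\equiv0$ whenever $i>i_S$. Moreover, $b_{\xi,S,i}$ does not depend on $N$ once $N>-z^0(S)-i$.
\end{enumerate}
\end{proposition}

To deduce the theorem, put $\mathbf1:=(1,\dots,1)$. The function $s\mapsto Q(z^0+s\mathbf1)$ vanishes to order less than $2^m$ at $s=0$, and has no other zero in a small closed disc. Cauchy's formula on the boundary of that disc gives
\[
Y(n,z^0)=\sum_{\xi,S}\sum_{i\leq i_S}\xi^nn^{z^0(S)+i}
\operatorname*{Res}_{s=0}\frac{n^{|S|s}\,b_{\xi,S,i}(z^0+s\mathbf1)}{s\,Q(z^0+s\mathbf1)^{md}}+O(n^{-N}).
\]
Each residue is a polynomial in $\log n$ of degree at most $md2^m$, and is a constant if $Q(z^0)\neq0$. The exponents are $e(\sigma^S)-k$ with $k=i_S-i\geq0$. Apply this with $N+1$ in place of $N$, and move the terms with exponent less than $-N$ into the remainder. Summing over $(\omega_j)$ proves Theorem~\ref{t:exp}.

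\begin{remark}
Expansions for sums of one polyhomogeneous symbol over dilated polytopes are given in \cite{GSW,Pay}. They do not apply here, because our summand fails the symbol estimates near the subspaces where two consecutive matrix indices agree. Unimodular subdivision is a standard tool in that subject; see \cite{BV}. Giving each factor its own complex exponent is borrowed from analytic renormalization \cite{Spe}. The induction below does not reveal where each series starts. That information comes from Theorem~\ref{t:bound}, applied near the test points.
\end{remark}

\subsection{Proof of Proposition~\ref{p:exp} (1)}
The function $(1-\chi(x-\omega_j))F_j(x;z_j)$ is smooth on $\T^d$. So Lemma~\ref{l:four} gives
\[
\widehat F_j(u;z_j)=e^{\ii\omega_j\cdot u}g_j(u;z_j),
\]
where $g_j$ is a classical family. Denote its homogeneous terms by $h_{j,l}$.

\begin{lemma}\label{l:lattice}
Let $k\geq0$, $J\subset\{1,\dots,m\}$, $w\in\N^k$ and $|\zeta_1|=\dots=|\zeta_k|=1$. For $j\in J$, let $A_j$ be an integer $d\times k$ matrix in which no row has both a positive and a negative entry. Put $J_q:=\{j\in J:A_j\mathbf e_q\neq0\}$ for $1\leq q\leq k$, and
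\begin{gather*}
G(s):=\prod_{q=1}^k\zeta_q^{s_q}\prod_{j\in J}g_j(A_js;z_j),\\
V(n,z;\phi):=\sum_{s\in\N^k}G(s)\phi(s/n),\qquad
W(n,z;\phi):=\sum_{s\in\N^k,\ w\cdot s=n}G(s)\phi(s/n).
\end{gather*}
\begin{enumerate}[$(a)$]
\item $Q^kV$ is expandable, and every term has $\xi=1$ and $S\subset J$.
\item If $k\geq1$, then $Q^{k-1}W$ is expandable, and every term satisfies $\xi^{w_q}=\zeta_q$ and $J_q\subset S\subset J$ for some $q$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $k=0$, the quantity $V$ is tame and independent of $n$. Let $k\geq1$, and assume (a) for $k-1$ and all choices of the other data. Note that $G$ is uniformly bounded for $z\in U$. A prime denotes deletion of the last coordinate.

\emph{Proof of} (b). By the sign condition, the open sets
\[
O_q:=\{y\in\R^k:y_q>0,\ A_jy\neq0\text{ for all }j\in J_q\}
\]
cover the simplex $\{y\geq0:w\cdot y=1\}$. Choose $\vartheta_q\in C_c^\infty(O_q)$ with sum one on this simplex. By symmetry it suffices to treat $W(n,z;\vartheta_k\phi)$.

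If $s/n\in\supp\vartheta_k$ and $j\in J_k$, then $|A_js|\asymp n$. By \eqref{classical}, for large $D$,
\[
g_j(A_js;z_j)=\sum_{l<D}n^{z_j-d-l}h_{j,l}(A_js/n;z_j)+O(n^{-N-k}).
\]
The sum $W$ has $O(n^{k-1})$ terms. Up to $n^{-N}$ times a tame quantity, it is therefore a finite sum of expressions
\begin{equation}\label{reduced}
n^{z(J_k)+i}\sum_{s\in\N^k,\ w\cdot s=n}\ \prod_{q=1}^k\zeta_q^{s_q}
\prod_{j\in J\setminus J_k}g_j(A_js;z_j)\,\psi_z(s/n),
\end{equation}
where $i\in\Z$ and $\psi_z(y)=\vartheta_k(y)\phi(y)\prod_{j\in J_k}h_{j,l_j}(A_jy;z_j)$.

The remaining factors $g_j$ do not depend on $s_k$. We eliminate $s_k=r/w_k$, where $r:=n-w'\cdot s'$. The condition $r>0$ is automatic on the support of $\psi_z$. Divisibility is expressed by
\[
\frac1{w_k}\sum_{\xi^{w_k}=\zeta_k}\xi^r=
\begin{cases}\zeta_k^{r/w_k},&w_k\mid r,\\0,&\text{otherwise.}\end{cases}
\]
Thus \eqref{reduced} equals $w_k^{-1}\sum_\xi\xi^nn^{z(J_k)+i}V_\xi$. Here $V_\xi$ is a sum of type $V$ in $k-1$ variables, with index set $J\setminus J_k$, characters $\zeta_q\xi^{-w_q}$ and test function
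\[
y'\mapsto\psi_z\bigl(y',(1-w'\cdot y')/w_k\bigr).
\]
This test function is supported in a fixed compact set. It is linear in $\phi$, holomorphic in $z$ with values in each $C^D$, and has $C^D$ norm $O(\|\phi\|_{C^D})$. Substituting it preserves tameness, so the induction hypothesis proves (b).

\emph{Proof of} (a) \emph{when some $J_q$ is empty.} Say $J_k=\emptyset$. Lemma~\ref{l:sum} with $\tau=0$ gives, for large $N'$,
\[
\sum_{s_k\geq1}\zeta_k^{s_k}\phi(y',s_k/n)
=\sum_{l=-1}^{N'}n^{-l}\phi_l(y')+O(\|\phi\|_{C^D}n^{-N'}).
\]
Here $\phi_{-1}$ is a constant multiple of $\int_0^\infty\phi(\cdot,y_k)\dd y_k$, and $\phi_l$ is a constant multiple of $\partial_k^l\phi(\cdot,0)$ for $l\geq0$. Only $O(n^{k-1})$ values of $s'$ contribute to $V$. Take $N'\geq N+k$ and apply the induction hypothesis to each $\phi_l$.

\emph{Proof of} (a) \emph{when no $J_q$ is empty.} We use (b) with $w=(1,\dots,1)$. Let $\vartheta\in C_c^\infty(\R^k\setminus\{0\})$ equal one on the simplex, and put $\phi^{y}(x):=\vartheta(x)\phi(yx)$ for $y\geq0$. The map $y\mapsto\phi^y$ is smooth with values in each $C^D$. It vanishes for $y\geq y_0$, where $y_0$ depends only on $\vartheta$ and the ball supporting $\phi$. We have
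\[
V(n,z;\phi)=\sum_{r\geq1}W(r,z;\phi^{r/n}).
\]
Insert the expansion of $Q^{k-1}W$ with remainder $r^{-N-2}b_*$.

By Taylor's formula in $y$, the remainder contributes
\begin{align*}
\sum_{r\geq1}r^{-N-2}b_*(r,z;\phi^{r/n})
={}&\sum_{l<N}\frac{n^{-l}}{l!}\sum_{r\geq1}r^{l-N-2}\,
b_*\bigl(r,z;\partial_y^l\phi^y|_{y=0}\bigr)\\
&+O(\|\phi\|_{C^{D+N}}n^{-N}).
\end{align*}
The series converge uniformly, so this has the form \eqref{expandable} with $\xi=1$ and $S=\emptyset$.

Every other term contributes $\sum_r\xi^rr^{z(S)+i}F(r/n)$, where $F(y):=b_{\xi,S,i}(z;\phi^y)$. Here $S\neq\emptyset$ by (b), so $\sin\pi z(S)$ is a factor of $Q$. Where $Q(z)\neq0$, apply Lemma~\ref{l:sum} with $\tau=z(S)+i$ and multiply by $Q(z)$. This produces the powers $n^{z(S)+i+1}$ and $n^{-l}$, with coefficients
\[
1_{\{\xi=1\}}Q(z)\widetilde F(\tau+1)\qquad\text{and}\qquad
Q(z)\frac{F^{(l)}(0)}{l!}\Li_{-\tau-l}(\xi).
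\]
The factor $\sin\pi z(S)$ cancels the simple poles in \eqref{mellin} and in $\Li$. Hence these coefficients extend to tame quantities on $U$. The remainder is then holomorphic on $U$, and its bound extends to $\{Q=0\}$ by continuity. This proves (a).
\end{proof}

We now return to the trace, which equals
\begin{equation}\label{tracesum}
\sum_{u_1,\dots,u_m\in\Lambda_n}\ \prod_je^{\ii\omega_j\cdot(u_j-u_{j+1})}g_j(u_j-u_{j+1};z_j).
\end{equation}
The set $\{(u,y)\in\R^{md+1}:y\geq0,\ u\in y\overline\Omega^{\,m}\}$ is a pointed rational polyhedral cone. Cut it by all the hyperplanes on which a coordinate of some $u_j-u_{j+1}$ vanishes. Every finite fan of pointed rational cones has a refinement in which each cone is generated by part of a basis of the lattice \cite[Section~2.6]{Ful}. Take such a refinement.

The set $\Omega$ is a union of relatively open faces of $\overline\Omega$. Hence $\{(u,y):y>0,\ u\in y\Omega^m\}$ is a disjoint union of relative interiors of cones of the refinement. The lattice points in one such relative interior are the sums $\sum_{q=1}^ks_qv_q$ with $s\in\N^k$, where $v_1,\dots,v_k$ are the generators and $1\leq k\leq md+1$. In these coordinates $y=w\cdot s$ with $w\in\N^k$, and $u_j-u_{j+1}=A_js$. Because of the cuts, the matrices $A_j$ satisfy the sign condition of Lemma~\ref{l:lattice}.

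So \eqref{tracesum} is a finite sum of quantities $W$, with $\phi=1$ on the simplex and
\[
\zeta_q=\exp\Bigl(\ii\sum_j\omega_j\cdot A_j\mathbf e_q\Bigr).
\]
The integral term of $Y$ is a single term with $\xi=1$, $S=\emptyset$ and $i=d$. By Lemma~\ref{l:lattice}~(b), $Q^{md}Y$ is expandable. For $\Xi$ we take $1$ together with the $w_q$-th roots of the $\zeta_q$, over all cones and all $(\omega_j)$.

If $\Omega=(0,1]^d$, use the cones over the standard triangulation of $[0,1]^{md}$ by the orderings of the coordinates. They are unimodular, respect the cuts and have all $w_q=1$. If also $|Z|=1$, then $\sum_jA_j=0$ gives $\zeta_q=1$. Thus $\Xi=\{1\}$.\qed

\subsection{Proof of Proposition~\ref{p:exp} (2)}
If a finite sum $\sum_\xi b_\xi\xi^n$ with distinct unimodular $\xi$ tends to zero, then Ces\`aro averaging shows that all $b_\xi$ vanish. Call $z\in U\cap\R^m$ \emph{generic} if $z(S)-z(S')\notin\Z$ whenever $S\neq S'$. Generic points are dense in $U\cap\R^m$, and at such a point the exponents $z(S)+i$ are distinct. Considering the largest exponent with a nonzero coefficient, we obtain the following fact.
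\begin{quote}
$(*)$ If $z$ is generic and a finite sum $\sum\xi^nn^{z(S)+i}b_{\xi,S,i}(z)$ is $o(n^\tau)$, then $b_{\xi,S,i}(z)=0$ whenever $z(S)+i\geq\tau$.
\end{quote}
Also, a holomorphic function on $U$ that vanishes on a nonempty open subset of $U\cap\R^m$ vanishes identically. Applying both facts near $z^0$ to the difference of two expansions proves the independence of $N$.

For $z\in U\cap\R^m$, let $\theta(z)$ assign to the $j$-th factor the exponent $z_j$ at $\omega_j$ and the exponent $-md$ at the other points of $Z$. Then $\theta(z)\in\Theta_1$. Since $F_j(\cdot\,;z_j)$ vanishes near those other points, it belongs to the corresponding space $\mathcal H_a$. Moreover, $\Lambda_n\in\mathcal W(n,K)$ for a fixed $K$, $|\Lambda_n|=\vol(\Omega)n^d+O(n^{d-1})$, and $\kappa\geq d-1$. Theorem~\ref{t:bound}~(1) therefore gives
\begin{equation}\label{apriori}
Y(n,z)=O\bigl(n^{\kappa(\theta(z))}(\log n)^m\bigr).
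\end{equation}

Fix $S$, and compute $e$ with the exponents $\theta(z^S)$. We claim that
\begin{equation}\label{test}
\kappa(\theta(z^S))\leq e(\sigma^S)+\tfrac12=z^S(S)+i_S+\tfrac12.
\end{equation}
A pattern $\sigma\not\preceq\sigma^S$ involves an exponent $-md$, so $e(\sigma)<0\leq e(\varnothing)$. It remains to consider $\sigma\preceq\sigma^S$.

If $\sigma^S=(\omega,\dots,\omega)$, the exponents involved are positive, and $e(\sigma)\leq d-\frac12=e(\sigma^S)$. Otherwise, change the entries of $\sigma^S$ to $*$ one at a time. Each change lowers $c$ by at most one and lowers the sum of the exponents by $d-\frac1{2m}$. So it raises $e$ by at most $\frac1{2m}$. The same is true of a change that produces $\varnothing$, which takes $e$ from $d-1-\frac1{2m}$ to $d-1$. There are at most $m$ changes, and \eqref{test} follows.

By continuity, $0\leq\kappa(\theta(z))<z(S)+i_S+1$ for real $z$ near $z^S$. By \eqref{apriori}, the finite sum in the expansion of $Q^{md}Y$ is then $o(n^{z(S)+i_S+1})$. Fact $(*)$ gives $b_{\xi,S,i}(z)=0$ for all $i>i_S$ and all generic $z$ near $z^S$. Hence these coefficients vanish on $U$.\qed

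\appendix
\section{Proofs of Lemmas~\ref{l:sum} and \ref{l:four}}\label{app}
\begin{proof}[Proof of Lemma~$\ref{l:sum}$]
For large $s_0>0$, Mellin inversion gives
\[
\sum_{r\geq1}\xi^rr^\tau F(r/n)
=\frac1{2\pi\ii}\int_{\re s=s_0}\widetilde F(s)\Li_{s-\tau}(\xi)\,n^s\dd s.
\]
Away from its possible pole, $\Li_s(\xi)$ grows at most polynomially in vertical strips. This is classical for $\xi=1$, and follows by repeated summation by parts for $\xi\neq1$. By \eqref{mellin}, $\widetilde F$ has at most simple poles at the points $-l$, $l\geq0$, with residues $F^{(l)}(0)/l!$. In a fixed strip and away from these poles, it is $O(\|F\|_{C^D}(1+|s|)^{-D})$ for all large $D$.

Let $N>\sup_\Gamma|\tau|+1$ and move the contour to $\re s=-N-\frac12$. The possible poles $\tau+1$ and $0,-1,\dots,-N$ are distinct, because $\tau$ is not a negative integer. Their residues are the stated terms. The new contour stays at distance at least $\frac12$ from all poles, so the integral over it is $O(\|F\|_{C^D}n^{-N})$ uniformly.
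\end{proof}

\begin{proof}[Proof of Lemma~$\ref{l:four}$]
Holomorphy and boundedness follow from $\re z<d$. Write $H(r,y)=\sum_{l<D}r^lH_l(y)+r^DH_D^*(r,y)$ with $H_D^*$ smooth. For large $D$, the last term contributes a function that is bounded in $C^N(\T^d)$ on the given compact set of values of $z$. Its Fourier coefficients are $O(|u|^{-N})$.

For the $l$-th term, put $\chi^\circ(x):=-x\cdot\nabla\chi(x)$. This function is supported in an annulus, and $\chi(x)=\int_1^\infty\chi^\circ(tx)\dd t/t$ for $x\neq0$. The function
\[
\Psi_l(u;z):=(2\pi)^{-d}\int_{\R^d}e^{\ii u\cdot x}\chi^\circ(x)|x|^{l-z}H_l(x/|x|)\dd x
\]
is entire in $z$ with values in the Schwartz space. By scaling, the $u$-th Fourier coefficient of $\chi(x)|x|^{l-z}H_l(x/|x|)$ is $\int_1^\infty t^{z-d-l}\Psi_l(u/t;z)\dd t/t$. Define
\[
h_l(u;z):=\int_0^\infty t^{z-d-l}\Psi_l(u/t;z)\frac{\mathrm dt}t,\qquad u\in\R^d\setminus\{0\}.
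\]
This integral and all its derivatives in $u$ converge locally uniformly for $u\neq0$ and $\re z<d$. It is positively homogeneous of degree $z-d-l$. For $|u|\geq1$, the added integral over $(0,1)$ is $O(|u|^{-N})$ for every $N$, locally uniformly in $z$. This proves \eqref{classical}.
\end{proof}

\end{document}
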